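\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Beyond the Deterministic Mean-Field Limit:\\ Infinitely Wide Bayesian ReLU Networks Are Finite Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the classical scaling, a Bayesian neural network with Gaussian weights becomes a Gaussian process as its width grows. Under the mean-field scaling, which permits feature learning, it is expected to become a single deterministic function. The known proofs of this exclude the ReLU network with two trained layers. We determine the limit of that network for every input matrix and almost every label vector. The posterior over functions converges to a \emph{finite mixture}. Its components are indexed by vertices of a polytope obtained from a convex dual problem, and we give their weights explicitly. We then show that the deterministic prediction can fail, and that genericity of the data does not repair it. In dimension at most five, the mixture has one component for almost every dataset. In every dimension at least seven, it has several on a nonempty open set of datasets. In every fixed dimension at least eight, an open set of datasets with $n$ samples can give $\exp(\Theta(n\log n))$ components, which is the largest possible order.
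\end{abstract}

\section{Introduction}
Infinite-width limits replace a neural network by a simpler object whose predictions can be analyzed. For Bayesian networks with output scale $m^{-1/2}$, where $m$ is the width, this object is a Gaussian process whose kernel ignores the labels \cite{neal}. With output scale $m^{-1}$, the hidden layer adapts to the labels. We ask what the limiting posterior is in this second regime when the activation is ReLU and the prior is Gaussian.

\subsection{Related Work}
The posterior at this scaling is also the stationary law of noisy gradient flow with weight decay. The theory of mean-field Langevin dynamics describes it by independent neurons drawn from a unique self-consistent distribution, so that the limiting predictor is deterministic \cite{mei,chizat,nitanda,chewi}. These results assume that a neuron is a bounded or Lipschitz function of its parameters, or that the activation is bounded. The neuron $a(w^Tx)_+$ has none of these properties.

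A second line of work derives variational descriptions of the learned kernel \cite{yang,lauditi}. Rigorous results for ReLU are available at the level of large deviations \cite{vogel}, and \cite{papa} uses minimizers of a posterior rate function as predictors. Learnability at the same scaling is studied in \cite{vaintrob}.

\subsection{Our Contributions}
\begin{itemize}
\item We prove that the posterior over functions has an infinite-width limit for every input matrix and almost every label vector, in every dimension. We identify its finite support and the probability of each component (Theorem~\ref{thm:limit}).
\item We show that the limit is deterministic for every dataset in dimension at most four, and for almost every dataset in dimension five (Theorem~\ref{thm:det}).
\item We show that from dimension seven on, the limit is random on a nonempty open set of datasets. In every fixed dimension at least eight, we determine the maximal number of components up to a constant in the exponent (Theorem~\ref{thm:random}).
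\end{itemize}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $(t)_+=\max\{t,0\}$, applied entrywise. The rows of $X\in\R^{n\times d}$ are the inputs $x_1,\dots,x_n$, and $y\in\R^n$ holds the labels. A bias is modeled by a constant input coordinate, which is counted in $d$. For a matrix $A$, we denote the $j$th column by $A_j$ and the submatrix with columns in $B$ by $A_B$. Functions are compared in the uniform norm on the unit ball of $\R^d$.

\subsection{Overview of Our Results}
A neuron has parameters $\theta=(a,w)\in\R\times\R^d$ with prior $\gamma=\mathcal N(0,I_{d+1})$. For $\beta>0$, the network and its posterior are
\begin{equation}\label{eq:post}
f_m(x)=\frac1m\sum_{k=1}^m a_k(w_k^Tx)_+,\qquad
d\pi_m\propto\exp\Big(-\frac{m}{2\beta}\|f_m(X)-y\|^2\Big)\,d\gamma^{\otimes m}.
\end{equation}
Other prior variances and temperatures reduce to \eqref{eq:post} by rescaling $y$ and $\beta$. We fix $(X,y,\beta)$ and let $m\to\infty$.

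Put $\phi(\theta)=a(Xw)_+$ and $\eta_v(w)=v^T(Xw)_+$ for $v\in\R^n$, and define
\[
\D=\{v:\ |\eta_v(w)|\le\|w\|\text{ for all }w\},\qquad \Lambda(v)=\log\E_\gamma e^{v^T\phi}.
\]
If $\Lambda(v)<\infty$, let $\rho_v=e^{v^T\phi-\Lambda(v)}\gamma$, and let $\mu_v=\E_{\rho_v}\phi$ when this mean exists. Our analysis is built on the strongly convex problem
\begin{equation}\label{eq:dual}
\min_{v\in\R^n}\ \frac\beta2\|v\|^2-v^Ty+\Lambda(v).
\end{equation}

For $v\in\D$, call a unit vector $u$ \emph{active} if $|\eta_v(u)|=1$. The hyperplanes $x_i^\perp$ cut $\R^d$ into at most $2n^{d-1}$ closed convex cones \cite{cover}, on each of which $\eta_v$ is linear. A cone contains at most one active direction of each sign, since the midpoint of two would violate $v\in\D$. Hence there are $N\le4n^{d-1}$ active directions $u_1,\dots,u_N$. We set
\[
s_j=\eta_v(u_j)\in\{\pm1\},\qquad A_j=s_j(Xu_j)_+,\qquad r=\operatorname{rank}A,
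\]
and note that $v^TA_j=1$.

\begin{lemma}\label{lem:dual}
A vector $v$ is the unique solution of \eqref{eq:dual} if and only if $v\in\D$, $\Lambda(v)<\infty$, $\E_{\rho_v}\|\theta\|^2<\infty$, and
\[
y=\beta v+\mu_v+Ac\quad\text{for some }c\in\R^N_{\ge0}.
\]
\end{lemma}

All proofs are in the supplementary material. For the solution $v$, put $b=y-\beta v-\mu_v$ and
\begin{equation}\label{eq:poly}
\Pc=\{c\ge0:\ Ac=b\},\qquad
f_c(x)=\E_{\rho_v}\big[a(w^Tx)_+\big]+\sum_{j=1}^Nc_js_j(u_j^Tx)_+ .
\end{equation}
The set $\Pc$ is a nonempty polytope, because its points satisfy $\sum_jc_j=v^Tb$. All the functions $f_c$ with $c\in\Pc$ agree on the training inputs, but they may differ elsewhere. The first term of $f_c$ will come from the bulk of the neurons, and the second from $r$ neurons of norm $\Theta(\sqrt m)$. The main task is to find out how the posterior chooses $c$.

\subsection{Prior Work}
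The closest prediction is that of \cite{lauditi}. For homogeneous activations and the scaling \eqref{eq:post}, a saddle-point argument there gives a deterministic adaptive kernel and a predictor with no posterior variance. We confirm the kernel form within each component of the limit (Remark~\ref{rem:kernel}), and we disprove determinism in general. The statistical mechanics analysis of \cite{vanmeegen}, in which $n$ grows with $m$, finds that ReLU networks encode the task in a few neurons. Theorem~\ref{thm:limit} gives a rigorous counterpart at fixed $n$. A large deviation principle does not determine our limit, since different points of $\Pc$ have the same cost on the exponential scale.

The set $\D$ is, up to scaling, the dual feasible set of weight-decay training. We take from \cite{pilanci,ergen} the technique of identifying neurons with active dual constraints and enumerating them by hyperplane arrangements. Polytopes of optimal networks appear in \cite{mishkin}, and special datasets with several optimal predictors appear in \cite{kim}. The change of measure in our proof is the one used in \cite{nitanda,chewi}. That heavy-tailed sums realize large deviations through a few big summands is a classical principle \cite{nagaev,armendariz,kerriou}, and we prove the local multivariate form that we need. Our examples use zonotopes inscribed in a sphere, which are studied in \cite{manecke}.

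\section{The Infinite-Width Posterior}
The density of $\rho_v$ is proportional to $e^{-U}$, where $U(\theta)=\frac12\|\theta\|^2-a\eta_v(w)$. For $v\in\D$, the function $U$ is nonnegative and vanishes exactly on the rays through the points $(s_j,u_j)$. We first describe it near these rays.

Let $R_j(\omega)$ be the one-sided derivative of $w\mapsto s_j(Xw)_+$ at $u_j$ in direction $\omega\in\R^d$. Its $i$th entry is $s_jx_i^T\omega$, $s_j(x_i^T\omega)_+$ or $0$, according as $x_i^Tu_j$ is positive, zero or negative. For small $\epsilon_0>0$, the open cones
\[
\K_j=\{(s_jt,\ tu_j+\omega):\ t>0,\ \|\omega\|<\epsilon_0t\}
\]
are disjoint, and in the coordinates $(t,\omega)$ we have the exact identities
\begin{equation}\label{eq:local}
\phi=t^2A_j+tR_j(\omega),\qquad U=\tfrac12\|\omega\|^2+t\,h_j(\omega),\qquad h_j(\omega):=u_j^T\omega-v^TR_j(\omega).
\end{equation}
We define the \emph{order} of $u_j$ as $q_j=d-\dim\{h_j=0\}$.

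\begin{lemma}\label{lem:laplace}
Let $v\in\D$.
\begin{enumerate}
\item[(i)] We have $h_j\ge0$ and $q_j\le\operatorname{rank}\{x_i:x_i^Tu_j=0\}$.
\item[(ii)] As $t\to\infty$, the measures $\lambda_{j,t}(d\omega)=t^{q_j}e^{-\|\omega\|^2/2-th_j(\omega)}d\omega$ converge weakly to a finite nonzero measure $\lambda_j$. Each of their moments is bounded over $t\ge1$.
\item[(iii)] The integral $\int(1+\|\theta\|^2)e^{-U}d\theta$ is finite if and only if $q_j\ge4$ for all $j$.
\end{enumerate}
\end{lemma}

The proof gives $\lambda_j$ explicitly, as a sum of Gaussian densities on polyhedral cones.

Now let $v$ solve \eqref{eq:dual}. We call the dataset \emph{regular} if $b$ is not in the span of fewer than $r$ columns of $A$. This holds vacuously when $N=0$, in which case $\Pc$ is a single point. For a regular dataset, the support of every vertex of $\Pc$ indexes a basis of the range of $A$.

\begin{proposition}\label{prop:generic}
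For every $X$ and $\beta$, the labels $y$ for which $(X,y)$ is not regular lie in a closed set of Lebesgue measure zero.
\end{proposition}

Let $\Pi$ be the orthogonal projection onto $(\operatorname{range}A)^\perp$, and let $\Sigma$ be the covariance of $\Pi\phi$ under $\rho_v$, which we will show is finite. For a vertex $c$ of $\Pc$ with support $B$, define $Q(c)=\sum_{j\in B}q_j$ and
\begin{equation}\label{eq:weight}
\alpha(c)=\frac{\prod_{j\in B}c_j^{-(q_j+1)/2}}{\sqrt{\det(A_B^TA_B)}}
\int e^{-\frac12\zeta^T(\beta I+\Sigma)^{-1}\zeta}\prod_{j\in B}\lambda_j(d\omega_j),
\qquad \zeta=\Pi\sum_{j\in B}\sqrt{c_j}\,R_j(\omega_j).
\end{equation}
Each $\alpha(c)$ is positive and finite. Let $\mathcal V$ be the set of vertices that minimize $Q$.

\begin{theorem}\label{thm:limit}
For every regular dataset, the law of $f_m$ under $\pi_m$ converges weakly to
\[
\frac{\sum_{c\in\mathcal V}\alpha(c)\,\delta_{f_c}}{\sum_{c\in\mathcal V}\alpha(c)} .
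\]
In the component indexed by $c$, exactly $r$ neurons have norm of order $\sqrt m$. After division by $\sqrt m$, they converge to the points $\sqrt{c_j}\,(s_j,u_j)$ with $c_j>0$. The largest of the other neurons has norm $o(\sqrt m)$ in probability.
\end{theorem}

\begin{remark}\label{rem:kernel}
Each component is a kernel ridge regression. Let
\[
K_c(x,x')=\E_{\rho_v}\big[(w^Tx)_+(w^Tx')_+\big]+\sum_jc_j(u_j^Tx)_+(u_j^Tx')_+ .
\]
Since $\E_{\rho_v}[a\mid w]=\eta_v(w)$ and $s_j=\eta_v(u_j)$, we have $f_c(x)=K_c(x,X)v$ and $v=(K_c(X,X)+\beta I)^{-1}y$. Thus the coefficient vector is deterministic, while the kernel depends on the random vertex.
\end{remark}

\subsection{Deterministic Limits in Low Dimension}
At the solution of \eqref{eq:dual}, an active direction must be orthogonal to four independent inputs. This leaves little room when $d$ is small.

\begin{theorem}\label{thm:det}
The limit in Theorem~\ref{thm:limit} exists and is a single function for every dataset if $d\le4$, and for almost every dataset if $d=5$.
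\end{theorem}

\subsection{Random Limits on Open Sets of Datasets}
A random limit requires linearly dependent active constraints. One might expect a small perturbation of the data to remove such a dependence. The next result shows that it need not.

\begin{theorem}\label{thm:random}
Fix any $\beta>0$.
\begin{enumerate}
\item[(a)] For $d\ge7$ and $n=19d-3$, there is a nonempty open set of regular datasets in $\R^{n\times d}\times\R^n$ on which the limit gives positive probability to at least two functions.
\item[(b)] For $d\ge8$, $k\ge2$ and $n=4kd+d-4$, there is such a set on which it gives positive probability to at least $k!$ functions.
\end{enumerate}
Both statements also hold in the space of datasets whose inputs have last coordinate $1$.
\end{theorem}

On these sets, the posterior variance at some test input stays bounded away from zero as $m\to\infty$. Since $\Pc$ has at most $(4n^{d-1})^n$ vertices, the count in (b) has the optimal form $\exp(\Theta(n\log n))$ for fixed $d$.

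The construction places the inputs in small clusters. If a cluster lies on one side of $w^\perp$, then $\eta_v(w)$ depends on it only through the sum of $v_ix_i$ over the cluster. When the cluster spans $\R^d$, a change of $v$ can undo the effect of any small change of its inputs on this sum. The dependence among the active constraints therefore survives.

To make this precise, suppose that $\bar z_1,\dots,\bar z_\ell$ span $\R^p$ and that all vertices of the zonotope $\sum_l[-\bar z_l,\bar z_l]$ are unit vectors. Write these vertices as $\sum_l\sigma_l\bar z_l$ with $\sigma\in\mathcal S\subseteq\{\pm1\}^\ell$. For $z=(z_0,z_1,\dots,z_\ell)\in(\R^p)^{\ell+1}$, define
\[
u_\sigma(z)=z_0+\sum_{l=1}^\ell\sigma_lz_l,\qquad
\Phi(z)=\big(\tfrac12\|u_\sigma(z)\|^2\big)_{\sigma\in\mathcal S},\qquad
\Zc=\{z:\ \|u_\sigma(z)\|=1\text{ for all }\sigma\in\mathcal S\}.
\]
We call the zonotope \emph{clean} if $\Zc$ contains a smooth manifold through $\bar z=(0,\bar z_1,\dots,\bar z_\ell)$ of dimension $\dim\ker D\Phi(\bar z)$.

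\begin{proposition}\label{prop:open}
Take a clean zonotope, $d\ge p+4$, $n=2\ell d+d-p$ and $\vartheta\in(0,1)$. There is a nonempty open set of regular datasets, each with the following properties.
\begin{enumerate}
\item[(i)] The active directions are an isometric copy of $(u_\sigma(z))_{\sigma\in\mathcal S}$, where $z\in\Zc$ is close to $\bar z$, $z_0=0$ and $\operatorname{rank}D\Phi(z)=\operatorname{rank}D\Phi(\bar z)$. All of them have sign $+1$ and order $d-p$.
\item[(ii)] We have $\ker A=\ker D\Phi(z)^T$.
\item[(iii)] The polytope $\Pc$ contains a point whose entries all lie within $\vartheta/N$ of $1/N$.
\end{enumerate}
The same holds in the space of datasets whose inputs have last coordinate $1$.
\end{proposition}

We obtain Theorem~\ref{thm:random} from the zonotope of the root system $B_3$ and from the product of two regular $2k$-gons.

\section{Concluding Remarks}
For regular data, an infinitely wide Bayesian ReLU network in the feature-learning regime consists of a deterministic bulk and finitely many large neurons. A convex problem fixes the bulk and the possible directions of the large neurons. Polynomial corrections in the width then decide which directions are used, and this choice can remain random on an open set of datasets.

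\medskip\noindent\textbf{Limitations:}
\begin{itemize}
\item Theorem~\ref{thm:limit} omits a null set of labels, and it gives no rate of convergence.
\item We do not know whether the limit is deterministic for almost every dataset when $d=6$.
\item The open sets in Theorem~\ref{thm:random} may be small. We do not estimate their probability under natural data distributions.
\item We treat one hidden layer and a fixed sample size.
\end{itemize}

\appendix
\section{Supplementary Material}
The constants $C$ below may change from line to line and never depend on $m$.

\subsection{Proof of Lemma \ref{lem:dual}}
Integrating out $a$ gives $e^{\Lambda(v)}=\E_\gamma e^{\eta_v(w)^2/2}$. Hence $\Lambda\ge0$, $\Lambda=\infty$ outside $\D$, and $\Lambda<\infty$ on $t\D$ for $0\le t<1$. The function $\Lambda$ is convex, and it is lower semicontinuous by Fatou's lemma. So \eqref{eq:dual} has a unique solution, characterized by
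\[
\hat y:=y-\beta v\in\partial\Lambda(v).
\]

Suppose that $v$ satisfies the stated conditions. Jensen's inequality gives $\mu_v\in\partial\Lambda(v)$. Also, $(v'-v)^TA_j\le0$ for every $v'\in\D$. Thus $\mu_v+Ac\in\partial\Lambda(v)$, and $v$ is the solution.

Conversely, let $v$ be the solution, so that $\Lambda(v)<\infty$ and $v\in\D$. For $0<t<1$, the subgradient inequality gives
\[
\E_{\rho_v}e^{-(1-t^2)\eta_v(w)^2/2}=e^{\Lambda(tv)-\Lambda(v)}\ge1-(1-t)v^T\hat y .
\]
Letting $t\uparrow1$, Fatou's lemma yields $\E_{\rho_v}\eta_v(w)^2\le v^T\hat y$. Under $\rho_v$, the direction $u=w/\|w\|$ has density proportional to $(1-\eta_v(u)^2)^{-d/2}$, and
\begin{equation}\label{eq:polar}
\E\big[\|w\|^2\mid u\big]=\frac{d}{1-\eta_v(u)^2},\qquad a\mid w\sim\mathcal N(\eta_v(w),1).
\end{equation}
Therefore $\E_{\rho_v}\|\theta\|^2=d+1+2\,\E_{\rho_v}\eta_v(w)^2<\infty$.

If $\Lambda(v')<\infty$, the one-sided derivative of $\Lambda$ at $v$ in direction $v'-v$ equals $(v'-v)^T\mu_v$, by dominated convergence. Hence $b=\hat y-\mu_v$ satisfies $(v'-v)^Tb\le0$, and this extends to all $v'\in\D$ by continuity. The set $\D$ is the polar of the compact symmetric set $\{\pm(Xu)_+:\|u\|=1\}$. By the bipolar theorem, $b$ is a nonnegative combination of elements of this set with total weight $\max_{v'\in\D}v'^Tb=v^Tb$. Every element has inner product at most $1$ with $v$, so each element that is used has inner product exactly $1$. It is therefore a column of $A$. \qed

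\subsection{Proof of Lemma \ref{lem:laplace}}
(i) Since $U\ge0$, letting $t\to\infty$ in \eqref{eq:local} gives $h_j\ge0$. On the orthogonal complement of $\{x_i:x_i^Tu_j=0\}$, the function $h_j$ is linear and nonnegative, so it vanishes there.

(ii) Divide $\R^d$ into finitely many simplicial cones on which $h_j$ is linear. Consider one of them, with generators $e_1,\dots,e_d$, and let $J=\{l:h_j(e_l)>0\}$. Then $|J|\ge q_j$, with equality for at least one cone. Substitute
\[
\omega=\sum_{l\notin J}\xi_le_l+t^{-1}\sum_{l\in J}\xi_le_l,\qquad \xi\in\R_{\ge0}^d .
\]
On this cone, $\lambda_{j,t}$ becomes
\[
t^{q_j-|J|}\,|\det(e_1,\dots,e_d)|\,\exp\Big(-\tfrac12\|\omega\|^2-\sum_{l\in J}h_j(e_l)\xi_l\Big)d\xi .
\]
For $t\ge1$, we have $\|\omega\|\le C\|\xi\|$ and $\|\omega\|^2\ge C^{-1}\sum_{l\notin J}\xi_l^2$. This bounds all moments and permits dominated convergence. Cones with $|J|>q_j$ contribute nothing to the limit. A cone with $|J|=q_j$ contributes the image, under $\omega=\sum_{l\notin J}\xi_le_l$, of the measure
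\[
\frac{|\det(e_1,\dots,e_d)|}{\prod_{l\in J}h_j(e_l)}\,e^{-\|\omega\|^2/2}\prod_{l\notin J}d\xi_l .
\]

(iii) Outside the cones $\K_j$, homogeneity and compactness give $U\ge\|\theta\|^2/C$. On $\K_j$, we have $\|\theta\|\asymp t$, and the coordinates $(t,\omega)$ have unit Jacobian. By (ii), the integral of $e^{-U}$ over $\|\omega\|<\epsilon_0t$ is asymptotic to $\lambda_j(\R^d)t^{-q_j}$. Finally, $\int_1^\infty t^{2-q_j}dt$ is finite exactly when $q_j\ge4$. \qed

\subsection{Proof of Proposition \ref{prop:generic}}\label{sec:generic}
We say that a set or map is \emph{definable} if it is definable in the structure $\R_{\mathrm{an},\exp}$, which is o-minimal \cite{vddm} and contains all semialgebraic sets. We use the following facts.
\begin{itemize}
\item If $F(t,x)$ is semialgebraic, then the set of $t$ for which $F(t,\cdot)$ is integrable is definable, and so is $t\mapsto\int F(t,x)dx$ on that set. This is the volume theorem of \cite{clr}, applied to the regions under $(F)_+$ and $(-F)_+$.
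\item Definable maps do not increase dimension, and injective ones preserve it. Dimension is additive over fibers of constant dimension, and it is unchanged by taking closures. A definable set of full dimension has interior points, and one of lower dimension is null \cite[Chapter 4]{vdd}.
\end{itemize}

If $d\le4$, Lemmas \ref{lem:dual} and \ref{lem:laplace} give $N=0$, so every dataset is regular. Let $d\ge5$. By \eqref{eq:polar},
\[
\mu_v=d\,\frac{\int\eta_v(u)(Xu)_+(1-\eta_v(u)^2)^{-d/2-1}du}{\int(1-\eta_v(u)^2)^{-d/2}du},
\]
and $\rho_v$ has a finite second moment exactly when $(1-\eta_v(u)^2)^{-d/2-1}$ is integrable. These integrals over the sphere can be written as integrals over the unit ball. Hence the map
\begin{equation}\label{eq:map}
(X,v,b)\mapsto(X,\ \beta v+\mu_v+b)
\end{equation}
is definable on the set where $v\in\D$ and the second moment is finite.

Fix $X$, and let $\D_r$ be the semialgebraic set of $v\in\D$ for which $A$ has rank $r\ge1$. If it is nonempty, take a point $v$ on a $C^1$ manifold of maximal dimension in $\D_r$. Each function $v'\mapsto A_j^Tv'$ is maximized over $\D$ at $v$, so $A_j$ is normal to this manifold. Thus $\dim\D_r\le n-r$. For each $v\in\D_r$, the vectors $b$ spanned by fewer than $r$ columns form a set of dimension $r-1$. These pairs $(v,b)$ therefore form a set of dimension at most $n-1$. By Lemma~\ref{lem:dual}, their images under \eqref{eq:map}, over all $r$, cover the irregular labels. The claim follows.

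The argument is uniform in $X$. So the irregular datasets lie in a definable set whose fiber over each $X$ has dimension at most $n-1$. \qed

\subsection{Proof of Theorem \ref{thm:limit}}
Write $\rho=\rho_v$, $\mu=\mu_v$ and $\hat y=y-\beta v=\mu+b$. Unless stated otherwise, probabilities and expectations refer to $\rho^{\otimes m}$.

\paragraph{Step 1: change of measure.}
Let $S=\sum_k\phi(\theta_k)$. Expanding the square in \eqref{eq:post} around $\hat y$ gives
\[
d\pi_m=\frac{W}{\E W}\,d\rho^{\otimes m},\qquad W=\exp\Big(-\frac{\|S-m\hat y\|^2}{2\beta m}\Big)\le1 .
\]
All orders are at least $4$, by Lemmas \ref{lem:dual} and \ref{lem:laplace}. The proof of Lemma~\ref{lem:laplace}(iii) then gives
\begin{equation}\label{eq:tail}
\rho(\|\theta\|^2>x)\le Cx^{-3/2}.
\end{equation}
On $\K_j$, we have $\|\Pi\phi\|\le Ct\|\omega\|$ by \eqref{eq:local}. Lemma~\ref{lem:laplace}(ii) thus shows that $\E_\rho\|\Pi\phi\|^2\le C+C\sum_j\int_1^\infty t^{2-q_j}dt<\infty$, so $\Sigma$ is finite.

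If $N=0$, then $\Pi=I$ and $b=0$, and $\E W$ has a positive limit by the central limit theorem. In that case $\pi_m$ has a uniformly bounded density with respect to $\rho^{\otimes m}$, and the theorem follows from the law of large numbers. Assume from now on that $N\ge1$. Let $c_{\min}$ be the smallest positive coordinate of any vertex of $\Pc$. Let $M=v^Tb+1$, and let $\delta\in(0,c_{\min})$ be a constant that we fix in Step 3.

\paragraph{Step 2: the contribution of one vertex.}
Fix a vertex $c$ with support $B$. Select $r$ neurons and label them by $B$. Let $\mathcal E_c$ be the event that, for each $j\in B$, the neuron labeled $j$ lies in $\K_j$ and its coordinates $(t_j,\omega_j)$ satisfy $\delta m\le t_j^2\le Mm$.

Let $S'$ be the sum of $\phi$ over the other $m-r$ neurons. Since $A_B$ is a basis of the range of $A$, we can define $\hat c\in\R^B$ and $G_m$ by
\[
A_B\hat c=(I-\Pi)(\hat y-S'/m),\qquad G_m=\Pi(S'-m\mu)/\sqrt m .
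\]
The law of large numbers gives $\hat c\to(c_j)_{j\in B}$ in probability. The central limit theorem gives $G_m\Rightarrow G\sim\mathcal N(0,\Sigma)$.

Condition on the other neurons, substitute $t_j^2=m\hat c_j+\sqrt m\,\xi_j$, and put $\tau_j=t_j/\sqrt m$. Then $dt_j=d\xi_j/(2\tau_j)$. Using \eqref{eq:local} and $\Pi\hat y=\Pi\mu$, the conditional expectation of $m^{Q(c)/2}W\one_{\mathcal E_c}$ equals
\begin{equation}\label{eq:Im}
I_m=\frac1{(2Z)^{r}}\int_{\R^B}\!\int\exp\Big(-\frac1{2\beta}\Big\|A_B\xi+\sum_{j\in B}\tau_jR_j(\omega_j)+G_m\Big\|^2\Big)\prod_{j\in B}\frac{\lambda_{j,t_j}(d\omega_j)}{\tau_j^{\,q_j+1}}\,d\xi .
\end{equation}
Here $Z=\int e^{-U}d\theta$, and the integration is restricted to $\delta\le\tau_j^2\le M$ and $\|\omega_j\|<\epsilon_0t_j$.

Write $\omega=(\omega_j)_{j\in B}$. Because $G_m\perp A_B\xi$, the norm in \eqref{eq:Im} is at least $\|A_B\xi\|-C\|\omega\|$. The exponential is therefore at most
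\begin{equation}\label{eq:dom}
C\,(1+\|\omega\|)^{r+1}(1+\|\xi\|)^{-r-1}.
\end{equation}
By Lemma~\ref{lem:laplace}(ii), the inner integral is at most $C(1+\|\xi\|)^{-r-1}$ for large $m$. In particular, $I_m\le C$ for all values of the other neurons.

Along any deterministic sequence with $\hat c\to(c_j)_{j\in B}$ and $G_m\to g$, we have $\tau_j\to\sqrt{c_j}$ for each fixed $\xi$. The restricted integrand is bounded and converges locally uniformly in $\omega$. So Lemma~\ref{lem:laplace}(ii) gives the limit of the inner integral, and dominated convergence gives that of $I_m$. After the Gaussian integration over $\xi$, this limit is
\[
\frac{(2\pi\beta)^{r/2}}{(2Z)^r}\cdot\frac{\prod_{j\in B}c_j^{-(q_j+1)/2}}{\sqrt{\det(A_B^TA_B)}}\int e^{-\|\zeta+g\|^2/(2\beta)}\prod_{j\in B}\lambda_j(d\omega_j),
\]
with $\zeta$ as in \eqref{eq:weight}. We also have
\[
\E\,e^{-\|\zeta+G\|^2/(2\beta)}=\det(I+\Sigma/\beta)^{-1/2}\,e^{-\frac12\zeta^T(\beta I+\Sigma)^{-1}\zeta}.
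\]
Since $I_m$ is bounded, the extended continuous mapping theorem yields
\begin{equation}\label{eq:one}
\E[W\one_{\mathcal E_c}]=(\kappa+o(1))\,\alpha(c)\,m^{-Q(c)/2},
\end{equation}
where $\kappa>0$ is the same for all vertices.

Let $\nu_{m,c}$ be the probability measure proportional to $W\one_{\mathcal E_c}\rho^{\otimes m}$. Under $\nu_{m,c}$, the other neurons have density $I_m/\E I_m\le C$ with respect to $\rho^{\otimes(m-r)}$. Convergence in probability for these neurons thus carries over to $\nu_{m,c}$. Because $\E_\rho\|\theta\|^2<\infty$, their largest norm is $o(\sqrt m)$. By the law of large numbers for continuous random functions, their contribution to $f_m$ converges uniformly to $\E_\rho[a(w^Tx)_+]$. Moreover, $\xi$ and $\omega$ are tight under $\nu_{m,c}$, by \eqref{eq:dom} and the moment bounds. So the neuron labeled $j$, divided by $\sqrt m$, converges to $\sqrt{c_j}(s_j,u_j)$. Consequently, $f_m\to f_c$ in $\nu_{m,c}$-probability.

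\paragraph{Step 3: the remaining configurations.}
Let $\mathcal E$ be the union of the events $\mathcal E_c$ over all vertices and all labeled selections of $r$ neurons. Fix an integer $L>\max_cQ(c)/2$. We show that, for a suitable $\delta$,
\begin{equation}\label{eq:rest}
\E[W(1-\one_{\mathcal E})]=O(m^{-L}).
\end{equation}
Let $\epsilon>0$ be small, and call a neuron \emph{heavy} if $\|\theta\|^2>\delta'm$. We claim that, for small enough $\delta'=\delta'(\epsilon,L)$, each of the following holds with probability $1-O(m^{-L})$.
\begin{enumerate}
\item[(a)] There are at most $2L$ heavy neurons.
\item[(b)] Every heavy neuron lies in some $\K_j$ and has $\|\omega\|\le m^{1/4}$.
\item[(c)] The sum of $\phi$ over the neurons that are not heavy is within $\epsilon m$ of $m\mu$.
\end{enumerate}
By \eqref{eq:tail}, property (a) fails with probability at most $(Cm\cdot m^{-3/2})^{2L}$. Property (b) follows from the Gaussian decay outside the cones and the moment bounds in Lemma~\ref{lem:laplace}(ii).

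For (c), let $Y$ be a coordinate of $\pm\phi\,\one\{\|\theta\|^2\le\delta'm\}$. Then $|Y|\le T:=C_0\delta'm$ with $C_0=\max_i\|x_i\|$, and $\E Y^2\le C\sqrt m$ by \eqref{eq:tail}. For $s>0$,
\[
\E e^{sY}\le\exp\big(s\,\E Y+e^{sT}\,\E Y^2/T^2\big).
\]
With $s=(\log m)/(2T)$, we have $me^{sT}\E Y^2/T^2=O(1)$. So a sum of $m$ independent copies exceeds its mean by $\epsilon'm$ with probability $O(m^{-\epsilon'/(2C_0\delta')})$. The truncated means converge to the coordinates of $\pm\mu$. Taking $\epsilon'=\epsilon/(2\sqrt n)$ and $\delta'$ small proves (c).

We may also assume that $\|S-m\hat y\|\le\epsilon m$, since $W$ is exponentially small otherwise. Let $\tilde c_j$ be the sum of $t^2/m$ over the heavy neurons in $\K_j$. By (b), each of them has $\phi=t^2(A_j+O(m^{-1/4}))$. Hence
\[
\|A\tilde c-b\|\le2\epsilon+o(1)\sum_j\tilde c_j .
\]
Since $v^TA\tilde c=\sum_j\tilde c_j$, it follows that $\sum_j\tilde c_j\le M$ and $\|A\tilde c-b\|\le3\epsilon$, for small $\epsilon$ and large $m$.

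Let $V$ be the number of vertices of $\Pc$. By compactness, we can choose $\epsilon$ so that every such $\tilde c$ lies within $c_{\min}/(2V)$ of $\Pc$. A point of $\Pc$ is a convex combination of the vertices, so it dominates $c/V$ entrywise for some vertex $c$. Thus $\tilde c_j\ge c_{\min}/(2V)$ on the support of $c$. By (a), each of the corresponding cones contains a neuron with $\delta m\le t^2\le Mm$, where $\delta:=c_{\min}/(4VL)$. So $\mathcal E$ occurs, which proves \eqref{eq:rest}.

\paragraph{Step 4: summation.}
The cones $\K_j$ are disjoint, and a vertex is determined by its support. If two of the events that form $\mathcal E$ both occur, they must therefore select different sets of neurons. So if one event $\mathcal E_c$ overlaps another, some unselected neuron has norm at least $\sqrt{\delta m}$. By Step 2, this has $\nu_{m,c}$-probability $o(1)$.

Together with \eqref{eq:one} and \eqref{eq:rest}, this shows that $W\rho^{\otimes m}$ equals the sum of the measures $W\one_{\mathcal E_c}\rho^{\otimes m}$ over all vertices and selections, up to a relative error $o(1)$ in total variation. Each vertex has $(1+o(1))m^r$ selections, so its total mass is $(\kappa+o(1))\alpha(c)m^{r-Q(c)/2}$. After normalization, only the vertices in $\mathcal V$ remain, with probabilities proportional to $\alpha(c)$. Step 2 describes each component. \qed

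\subsection{Proof of Theorem \ref{thm:det}}
By Lemmas \ref{lem:dual} and \ref{lem:laplace}, every active direction is orthogonal to four independent inputs, and it is not orthogonal to all inputs. If $d\le4$ or $n\le4$, then $N=0$, and Theorem~\ref{thm:limit} applies with a single vertex.

Let $d=5$ and $n\ge5$. For almost every $X$, the entries are algebraically independent over $\mathbb Q$. Let $\mathbb F$ be the field they generate. We show that $f_c$ is the same for all $c\in\Pc$, which suffices by Proposition~\ref{prop:generic}.

For a set $J$ of four indices, let $\omega_J\in\mathbb F^5$ be the generalized cross product of the corresponding inputs. Then $\Gamma_J=\|\omega_J\|^2$ is their Gram determinant. If $J\ne J'$, pick $i\in J\setminus J'$. As a polynomial in $x_i$, the product $\Gamma_J\Gamma_{J'}$ is a quadratic form of rank two, so it is not a square in $\mathbb F$. Square roots of elements of distinct square classes are linearly independent. Hence the numbers $\|\omega_J\|$ are linearly independent over $\mathbb F$.

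Each active direction has the form $u_j=\tilde u_j/\|\tilde u_j\|$, where $\tilde u_j=\pm\omega_J$ for some $J$. The matrix with columns $(X\tilde u_j)_+$ has entries in $\mathbb F$, so its kernel has a basis with entries in $\mathbb F$. Let $\xi$ be such a basis vector. Multiplying $\sum_j\xi_j(X\tilde u_j)_+=0$ by $v^T$ gives $\sum_j\xi_js_j\|\tilde u_j\|=0$. Thus $\xi_j=0$ unless $-u_j$ is also an active direction $u_{j'}$, in which case $\xi_js_j+\xi_{j'}s_{j'}=0$. Now
\[
h_j(\omega)+h_j(-\omega)=-s_j\sum_{i:\,x_i^Tu_j=0}v_i|x_i^T\omega| .
\]
The left side is nonnegative and not identically zero, and the sum on the right is the same for $j$ and $j'$. So $s_j=s_{j'}$ and $\xi_{j'}=-\xi_j$.

It follows that $x\mapsto\sum_j\xi_j(\tilde u_j^Tx)_+$ is linear. It vanishes on the inputs, which span $\R^5$, so it is zero. Every difference $f_c-f_{c'}$ with $c,c'\in\Pc$ is a linear combination of such functions. \qed

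\subsection{Proof of Proposition \ref{prop:open}}
Let $r_0=\operatorname{rank}D\Phi(\bar z)$. Near $\bar z$, the set $\Zc$ lies in the manifold cut out by $r_0$ of its equations with independent gradients. It also contains a manifold of that dimension. So $\Zc$ is locally a manifold of codimension $r_0$, and $D\Phi$ has rank $r_0$ along it. Comparing the equations for $\sigma$ and $-\sigma$ shows that $z_0$ is orthogonal to a spanning set, so $z_0=0$ there.

Write $\bar u_\sigma=u_\sigma(\bar z)$. The support function of the zonotope satisfies $\sum_l|\bar z_l^Tw'|\le\|w'\|$, with equality only on the rays through the vertices. The vertex $\bar u_\sigma$ is the unique maximizer of $\langle\bar u_\sigma,\cdot\rangle$ over the zonotope, which implies $\sigma_l\bar z_l^T\bar u_\sigma>0$ for all $l$.

\paragraph{A base configuration.}
Let $q=d-p$, write $w=(w',w'')\in\R^p\times\R^q$, and let $e=q^{-1/2}(1,\dots,1)\in\R^q$. Take the $2\ell$ \emph{centers} $(\pm2\ell\bar z_l,\,e)$, each with dual coefficient $1/(2\ell)$. Take also the $q$ \emph{anchors} $(0,\sqrt q\,e_i)$, where $e_i$ is a standard basis vector, each with coefficient $-1/q$. The identity $(s+t)_++(s-t)_+=s+\max\{|s|,|t|\}$ shows that the resulting function $\eta$ is
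\[
\eta(w)=\sum_{l=1}^\ell\max\Big\{|\bar z_l^Tw'|,\ \frac{|e^Tw''|}{2\ell}\Big\}-\frac{\|w''\|_1}{2\sqrt q}.
\]
Hence $-\frac12\|w''\|\le\eta(w)\le\sum_l|\bar z_l^Tw'|$. On the unit sphere, $|\eta|\le1$, with equality exactly at the points $(\bar u_\sigma,0)$. Fix small disjoint closed caps around these points. On the cap indexed by $\sigma$, the center $(l,\sigma_l)$ has positive inner product with $w$, and the center $(l,-\sigma_l)$ has negative inner product.

Replace each center by a cluster of $d$ inputs, each with coefficient $1/(2\ell d)$. We take them to be the vertices of a small simplex in the hyperplane $\{x:(0,e)^Tx=1\}$, with the center as centroid. Call the result $(X_0,v_0)$. Each cluster is a basis of $\R^d$. If the simplices are small enough, then for all $(X,v)$ near $(X_0,v_0)$ the signs on the caps persist, $\eta_v>-1$ on the sphere, and $\eta_v<1$ off the caps.

\paragraph{Active directions after perturbation.}
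Let $L_X$ be the orthogonal complement of the perturbed anchors. Identify it isometrically with $\R^p$ by the Gram--Schmidt process, which is smooth and semialgebraic in $X$. Let $z_{l,\pm}$ be the projection onto $L_X$ of the sum of $v_ix_i$ over the cluster $(l,\pm)$, and set
\[
z_l=\tfrac12(z_{l,+}-z_{l,-}),\qquad z_0=\tfrac12\sum_l(z_{l,+}+z_{l,-}).
\]
For each $X$, the map $v\mapsto z$ is linear and surjective. At $(X_0,v_0)$, we have $z=\bar z$. On the cap indexed by $\sigma$,
\[
\eta_v(w)=u_\sigma(z)^Tw-H_\sigma(w^\perp),
\]
where $w^\perp$ is the component of $w$ orthogonal to $L_X$, and $H_\sigma$ is positively homogeneous and piecewise linear. At $(X_0,v_0)$, we have $H_\sigma(w^\perp)=\|w^\perp\|_1/(2\sqrt q)$. By continuity, $H_\sigma(w^\perp)\ge\|w^\perp\|/(4\sqrt q)$ nearby.

If $z\in\Zc$, it follows that $v\in\D$ and that the active directions are exactly the $u_\sigma(z)$, all with sign $+1$. Moreover, $h_\sigma(\omega)=H_\sigma(\omega^\perp)$, so each order equals $q\ge4$. The gradient of $\frac12\|u_\sigma(z)\|^2$ with respect to $v$ is $(Xu_\sigma(z))_+=A_\sigma$. Since $v\mapsto z$ is surjective, this gives $\ker A=\ker D\Phi(z)^T$ and $\operatorname{rank}A=r_0$.

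\paragraph{Counting dimensions.}
Consider the triples $(X,v,b)$ such that $(X,v)$ lies in a small ball around $(X_0,v_0)$, $z\in\Zc$, and $b=Ac$ for some $c$ with all entries within $\vartheta/N$ of $1/N$. They form a semialgebraic set. The map $(X,v)\mapsto z$ is a submersion, so this set has dimension
\[
nd+(n-r_0)+r_0=nd+n .
\]
By Lemmas \ref{lem:dual} and \ref{lem:laplace}(iii), $v$ is the unique solution of \eqref{eq:dual} for the labels $y=\beta v+\mu_v+b$. So the definable map \eqref{eq:map} is injective on these triples, and its image has full dimension. Removing the lower-dimensional set of Section~\ref{sec:generic} leaves a set with nonempty interior, on which (i)--(iii) hold.

Finally, all inputs of $X_0$ have inner product $1$ with the unit vector $(0,e)$. After a rotation, their last coordinate is $1$. If $X$ is restricted to such matrices, the same count applies with $n(d-1)$ in place of $nd$. \qed

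\subsection{Proof of Theorem \ref{thm:random}}
For the datasets of Proposition~\ref{prop:open}, every vertex has $Q(c)=r(d-p)$. So every vertex has positive probability in Theorem~\ref{thm:limit}. Since $u_{-\sigma}=-u_\sigma$, the gradient of $\sum_\sigma c_\sigma(u_\sigma^Tx)_+$ jumps by $(c_\sigma+c_{-\sigma})u_\sigma$ across the hyperplane $u_\sigma^\perp$. Vertices with different \emph{even parts} $(c_\sigma+c_{-\sigma})_\sigma$ therefore give different functions.

\paragraph{Part (a).}
Let $p=3$, and take the nine generators $e_i$ and $e_i\pm e_j$ for $i<j$, divided by $\sqrt{35}$. The $48$ vertices are $u=(\varepsilon_1\nu_1,\varepsilon_2\nu_2,\varepsilon_3\nu_3)/\sqrt{35}$, where $\varepsilon_i=\pm1$ and $\nu$ is a permutation of $(1,3,5)$. They are unit vectors.

We view the range of $D\Phi(\bar z)$ as a space of functions of the vertex. Derivatives in $z_0$ give the three odd functions $\varepsilon_i\nu_i$. For the other derivatives, we use
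\[
\operatorname{sign}(u_i+u_j)+\operatorname{sign}(u_i-u_j)=2\varepsilon_i\one\{\nu_i>\nu_j\}.
\]
They span the same space as the even functions $\varepsilon_i\varepsilon_l\nu_l$ and $\varepsilon_i\varepsilon_l\nu_l\one\{\nu_i>\nu_j\}$, where $i,j,l\in\{1,2,3\}$ and $j\ne i$. We group these by the character $\varepsilon_i\varepsilon_l$.

The functions with $l=i$ depend only on $\nu$. Suppose that a function $\psi$ of $\nu$ is orthogonal to all of them, and let $T_i$ be the sum of $\psi$ over the two permutations with $\nu_i=5$. Orthogonality to $\nu_i\one\{\nu_i>\nu_j\}$ gives $5T_i+3\psi(\nu)=0$ for the permutation with $\nu_j=1$ and $\nu_i=3$. So $\psi$ takes a common value $\psi_i$ on the two permutations with $\nu_i=3$, and $3\psi_i+5\sum_{j\ne i}\psi_j=0$ for each $i$. This forces $\psi=0$. The group thus has rank $6$.

A linear relation in the group with character $\varepsilon_1\varepsilon_2$ has the form
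\[
\nu_2\big(t_0+t_1\one\{\nu_1>\nu_2\}+t_2\one\{\nu_1>\nu_3\}\big)+\nu_1\big(t_0'+t_1'\one\{\nu_2>\nu_1\}+t_2'\one\{\nu_2>\nu_3\}\big)=0 .
\]
At $\nu=(1,3,5)$, $(1,5,3)$ and $(3,5,1)$, it reads
\[
3t_0+t_0'+t_1'=0,\qquad 5t_0+t_0'+t_1'+t_2'=0,\qquad 5(t_0+t_2)+3(t_0'+t_1'+t_2')=0 .
\]
The other three permutations give the same equations with $t$ and $t'$ exchanged. The solutions are the multiples of $t=(1,2,2)$, $t'=-t$. So this group has rank $5$, and by symmetry so do the other two.

Altogether, $D\Phi(\bar z)$ has rank $3+6+15=24$ on $\R^{30}$, and its kernel has dimension $6$. To find a manifold of this dimension, restrict to $z_0=0$ and to generators of the form $t_ie_i$ and $t_{ij}e_i\pm t_{ji}e_j$. On this nine-dimensional space, the equations of $\Zc$ do not depend on $\varepsilon$, so only six remain. Their derivative has rank $6$, by the computation for $l=i$. They thus define a three-dimensional manifold. Rotations add three more dimensions, since every nonzero infinitesimal rotation moves some $e_i$ off its axis. Hence the zonotope is clean.

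Apply Proposition~\ref{prop:open} with $\ell=9$ and $\vartheta=1/2$. At the resulting point $z$, the range of $D\Phi(z)$ again consists of $3$ odd and $21$ even dimensions. The even functions on $\mathcal S$ form a space of dimension $24$, so $\ker A$ contains a nonzero even vector. Because $\Pc$ contains a strictly positive point, the even part is not constant on $\Pc$. It therefore differs between two vertices.

\paragraph{Part (b).}
Let $p=4$, and take the product of two regular $2k$-gons of circumradius $1/\sqrt2$. This is a zonotope with $\ell=2k$ generators and $N=4k^2$ vertices. Order the generators of the first polygon along its boundary, and put $g_i=\sum_{l=1}^iz_l-\sum_{l=i+1}^kz_l$ for $1\le i\le k$. Define $g'_j$ in the same way for the second polygon. This is an invertible linear change of variables, after which the vectors $u_\sigma(z)$ are $z_0\pm g_i\pm g_j'$.

Near $\bar z$, the set $\Zc$ is described as follows: $z_0=0$, the $g_i$ lie on a centered circle in a plane, the $g'_j$ lie on a centered circle in the orthogonal plane, and the squared radii sum to $1$. This is a manifold of dimension $4+1+2k$. A vector $(\dot z_0,\dot g,\dot g')$ in $\ker D\Phi(\bar z)$ satisfies, for all $i$ and $j$,
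\[
\dot z_0=0,\qquad \langle g_i,\dot g_j'\rangle+\langle\dot g_i,g_j'\rangle=0,\qquad \langle g_i,\dot g_i\rangle+\langle g_j',\dot g_j'\rangle=0 .
\]
By the second equation, the four out-of-plane components of $\dot g_1$ and $\dot g_2$ determine those of every $\dot g'_j$, and then those of every $\dot g_i$. By the third, one number determines all radial components. There remain $2k$ tangential components. So the kernel has dimension at most $2k+5$. It contains the tangent space of $\Zc$, so equality holds and the zonotope is clean.

Apply Proposition~\ref{prop:open} with $\vartheta=1/(8k)$, and let $c^\circ\in\Pc$ be the point in (iii). Call the four directions $\pm g_i\pm g'_j$ the \emph{cell} $(i,j)$, and call the union of these cells over $j$ the \emph{row} $i$. The derivative of $\Phi$ under a rescaling of $g_i$ is a nonzero multiple of the indicator of row $i$. By (ii), the mass of each row is therefore constant on $\Pc$. By (iii), it lies between $(1-\vartheta)/k$ and $(1+\vartheta)/k$.

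For a permutation $\pi$ of $\{1,\dots,k\}$, let $c^\pi$ put mass $1/(4k)$ on each direction in the cells $(i,\pi(i))$. The function
\[
\sum_\sigma c^\pi_\sigma\Phi_\sigma=\frac12\|z_0\|^2+\frac1{2k}\sum_{i=1}^k\big(\|g_i\|^2+\|g'_i\|^2\big)
\]
does not depend on $\pi$. By (ii), neither does $Ac^\pi$. The average of the $c^\pi$ is the uniform vector $\bar c$ with entries $1/N$. Hence
\[
c^\circ+(1-\vartheta)(c^\pi-\bar c)\in\Pc ,
\]
and this point has mass at least $1-\vartheta$ on the cells $(i,\pi(i))$. Some vertex of $\Pc$ has at least as much mass there. Its total mass is at most $1+\vartheta$, so it has at most $2\vartheta<(1-\vartheta)/(2k)$ on all other cells. In each row $i$, more than half of its mass thus lies in the cell $(i,\pi(i))$. The even part of this vertex determines $\pi$, and we obtain $k!$ distinct functions. \qed

\end{document}
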